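# Tight Iteration Bounds for Entropy Projection onto Partially Trained SVMs

Claude

*Autonomous unpublished manuscript*

## Abstract

The hard-margin SVM can be trained by multiplicative updates, each of which is an entropy projection onto one constraint given by the current partially trained SVM. For $m$ patterns and a gap $\nu$ in this constraint, Tsang and Kwok bounded the number of iterations by about $2\ln m/\nu^2$. We study how far this bound can be improved for separable patterns in the unit ball. Under their feasibility condition, it drops to $(2\ln m+3)/(3\nu)$, and a planar example shows that the leading constant $2/3$ is optimal.

We then project onto up to $k$ recent partially trained SVMs at once, with the goal of an ensemble whose boosting margin is at least the optimal dual value minus $\nu$. Memory gives a quadratic speedup: the worst-case number of iterations is $\Theta(\ln m/(k^2\nu))$, for $m$ at least polynomial in $1/\nu$. We prove this for a sliding window with $k$ up to order $\nu^{-1/4}$, and for restarted blocks with $k$ up to order $\nu^{-1/3}$ apart from logarithms. The lower bound is specific to these two schemes. Adding an ensemble as one more constraint gives $O(\sqrt{\ln m/(k\nu)}+k\ln^2(2k)\ln m)$ iterations.

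## 1 Introduction

The dual of the hard-margin support vector machine (SVM) without bias is a quadratic program over the probability simplex. Multiplicative updates solve it with one kernel matrix-vector product per iteration [Cristianini *et al.*, 1999]. In [Tsang and Kwok, 2007], the learning rate is set by an entropy projection, and the procedure is interpreted as boosting weighted Parzen window classifiers. The analysis given there is that of boosting, and yields $\lceil 2\ln m/\nu^2\rceil$ iterations.

For general base hypotheses, this order is optimal [Freund, 1995]. It is also the bound obtained for totally corrective boosting, which projects onto the constraints of all past hypotheses [Kivinen and Warmuth, 1999; Warmuth *et al.*, 2006]. The general theory therefore gives no credit for keeping more constraints.

Parzen windows have more structure. With a fixed learning rate, multiplicative updates reach dual accuracy $\nu$ in $O(\ln m/\nu)$ iterations [Collins *et al.*, 2008; Ji and Telgarsky, 2021]. Learning rates defined by projection are relatives of the Polyak step, which has been analyzed for mirror descent [Kunstner *et al.*, 2026] and has tight Euclidean examples [He *et al.*, 2025].

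Faster methods are also known. Data with geometric margin $\gamma$ can be separated in $O(\sqrt{\ln m}/\gamma)$ accelerated iterations [Soheili and Peña, 2012]. Up to logarithms, $\gamma^{-2/3}$ matrix-vector products are sufficient [Karmarkar *et al.*, 2026] and, for deterministic methods, necessary [Kornowski and Shamir, 2024]. As far as we know, none of this work determines the worst case of the projection rule itself, or its dependence on the number of stored constraints.

We address both questions. For the rule of Tsang and Kwok, we find the worst-case number of iterations, including the leading constant. For two natural ways of storing $k$ constraints, we prove upper and lower bounds of order $\ln m/(k^2\nu)$ in the ranges stated above. One factor of $k$ arises because uncorrelated Parzen windows must have large edges. The other arises because patterns in the unit ball cannot have large variance in many orthogonal directions.

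Section 2 treats a single constraint, and Section 3 treats several. The matching examples are constructed in Section 4, and Section 5 lists what remains open.

## 2 Projection onto a Single Constraint

We recall the updating rule in Section 2.1 and sharpen its analysis in Section 2.2.

### 2.1 The Updating Rule

Write $z_i=y_i\varphi(x_i)$, $i=1,\dots,m$, for the signed patterns in feature space. Throughout, we assume $\|z_i\|\le1$, as holds for the Gaussian kernel. For $\alpha$ in the simplex $P_m$, the vector $w(\alpha)=\sum_i\alpha_iz_i$ is a weighted Parzen window classifier. The SVM dual is

$$\rho^*=\min_{\alpha\in P_m}\|w(\alpha)\|^2 .$$

We assume $\rho^*>0$, fix a minimizer $\alpha^*$, and put $w^*=w(\alpha^*)$. A prime denotes transposition. The relative entropy $\Delta$ satisfies the standard inequalities

$$\Delta(\alpha,\beta)\ge\tfrac12\|\alpha-\beta\|_1^2,\qquad \Delta(\alpha,\beta)\ge\|\sqrt\alpha-\sqrt\beta\|^2. \tag{1}$$

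The rule of [Tsang and Kwok, 2007] starts from the uniform $\alpha_1$. Given $\epsilon_t\in(0,1)$, put

$$w_t=w(\alpha_t),\qquad \bar\rho_t=\|w_t\|^2,\qquad \rho_t=\frac{\bar\rho_t}{1+\epsilon_t},\qquad \nu_t=\bar\rho_t-\rho_t .$$

The next iterate is the entropy projection of $\alpha_t$ onto $\{\alpha:w(\alpha)'w_t\le\rho_t\}$:

$$\alpha_i^{(t+1)}\propto\alpha_i^{(t)}\exp(-\eta_tz_i'w_t),\qquad \eta_t>0,\qquad w_{t+1}'w_t=\rho_t. \tag{2}$$

The step is accepted if $\bar\rho_{t+1}\le\bar\rho_t$. Otherwise $\epsilon_t$ is halved. Their convergence analysis assumes $\bar\rho_t\frac{1-\epsilon_t}{1+\epsilon_t}\ge\rho^*$, that is,

$$\bar\rho_t-2\nu_t\ge\rho^*. \tag{3}$$

### 2.2 Convergence

**Proposition 1.** *Suppose that the first $T$ accepted iterations satisfy (3), and let $\nu=\min_{t\le T}\nu_t$. Then*

$$T\le\frac{2\ln m+3}{3\nu}.$$

*Proof.* Let $d_t=\bar\rho_t-\bar\rho_{t+1}\ge0$, so that $\sum_td_t\le1$. From (2),

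$$2\nu_t-d_t=\|w_{t+1}-w_t\|^2\le\|\alpha_{t+1}-\alpha_t\|_1^2 . \tag{4}$$

By (1), both $\Delta(\alpha_{t+1},\alpha_t)$ and $\Delta(\alpha_t,\alpha_{t+1})$ are at least $\nu_t-d_t/2$. By (2), their sum is $\eta_t(w_t-w_{t+1})'w_t=\eta_t\nu_t$. Hence $\eta_t\ge2-d_t/\nu$.

Put $E_t=\min\{\nu,\|w_t-w^*\|^2\}$. Condition (3) gives

$$w^{*\prime}w_t=\tfrac12\left(\bar\rho_t+\rho^*-\|w_t-w^*\|^2\right)\le\rho_t-E_t/2 .$$

Using (2) again,

$$\begin{aligned}\Delta(\alpha^*,\alpha_t)-\Delta(\alpha^*,\alpha_{t+1})&=\Delta(\alpha_{t+1},\alpha_t)+\eta_t(\rho_t-w^{*\prime}w_t)\\&\ge\nu-d_t/2+(2-d_t/\nu)E_t/2\\&\ge\nu+E_t-d_t .\end{aligned}$$

Two consecutive iterates cannot both be close to $w^*$. Indeed,

$$E_t+E_{t+1}\ge\min\{\nu,\tfrac12\|w_{t+1}-w_t\|^2\}\ge\nu-d_t/2$$

by (4), and so $\sum_{t\le T}E_t\ge(T-1)\nu/2-1/4$. Summing over $t$ and using $\nu<1/2$, we obtain

$$\ln m\ge\Delta(\alpha^*,\alpha_1)\ge\tfrac32T\nu-\tfrac\nu2-\tfrac54\ge\tfrac32T\nu-\tfrac32 .\qquad\square$$

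## 3 Projection onto Several Partially Trained SVMs

Section 3.1 defines two schemes that store up to $k$ constraints, and Section 3.2 bounds their number of iterations. Section 3.3 adds a constraint for an ensemble. The cost of an iteration is discussed in Section 3.4.

### 3.1 Sliding Windows and Blocks

We use a fixed level, as in the AdaBoost$_\varrho$ algorithm [Rätsch and Warmuth, 2005] to which Tsang and Kwok relate their update. Fix $\varrho\ge0$ and $\nu>0$ with $\varrho+\nu\le\rho^*$, and let

$$H_s=\{\alpha\in P_m:w(\alpha)'w_s\le\varrho\}.$$

The goal is a convex combination $\bar w$ of the $w_s$ whose *boosting margin* $\min_iz_i'\bar w$ is at least $\varrho$. Such an ensemble need not be the SVM. If $\varrho=\nu=\rho^*/2$, it separates the data, and $\nu=\gamma^2/2$.

At iteration $t$, a scheme specifies a set $I_t$ of stored indices and a distribution to be projected, called the anchor.

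- **Sliding scheme.** Here $I_t=\{s\ge1:t-k<s\le t\}$, and the anchor is $\alpha_t$.
- **Blocked scheme.** The iterations are divided into blocks of length $k$. If the current block starts at $t_0$, then $I_t=\{t_0,\dots,t\}$, and the anchor is $\alpha_{t_0}$.

For $k=1$, both are the usual corrective update. The second is the totally corrective update, restarted every $k$ iterations.

**Algorithm 1** Boosting Parzen windows with $k$ constraints.

1. Set $t=1$ and let $\alpha_1$ be uniform.
2. Compute $w_t=w(\alpha_t)$. If a convex combination of $\{w_s:s\in I_t\}$ has margin at least $\varrho$, output it and stop.
3. Let $\alpha_{t+1}$ minimize $\Delta(\alpha,\text{anchor})$ over $\bigcap_{s\in I_t}H_s$.
4. Accumulate the Lagrange multipliers, so that $\alpha_i^{(t+1)}\propto\exp(-z_i'F_{t+1})$, where $F_{t+1}=\sum_s\lambda_sw_s$ and $\lambda_s\ge0$.
5. If $F_{t+1}/\sum_s\lambda_s$ has margin at least $\varrho$, output it and stop. Otherwise increase $t$ and go to Step 2.

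If Step 2 does not stop, the minimax theorem gives a distribution that satisfies all stored constraints strictly. Hence the multipliers in Step 4 exist. They are not all zero, as the anchor violates its own constraint.

Let $T$ be the number of iterations completed without stopping. Define $L_1=0$ and

$$L_{t+1}=-\ln\Big(\frac1m\sum_i\exp\Big(-\sum_s\lambda_s(z_i'w_s-\varrho)\Big)\Big).$$

If the anchor at iteration $t$ is $\alpha_r$, then

$$L_{t+1}=L_r+\Delta(\alpha_{t+1},\alpha_r),\qquad L_{t+1}<\ln m\qquad(t\le T). \tag{5}$$

The equality is complementary slackness. The inequality holds because some exponent is positive whenever Step 5 does not stop.

### 3.2 Convergence

The following lemma shows that uncorrelated Parzen windows must come from well-separated distributions.

**Lemma 1.** *Let $\alpha_0,\dots,\alpha_k\in P_m$ satisfy $w_s'w_t\le\varrho$ for all $s\ne t$. Put $G=[w_s'w_t-\varrho]$, $g_t=G_{tt}$, and*

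$$\Gamma=\sum_{t<k}\frac1{g_t},\qquad S=\sum_i\max_t\alpha_i^{(t)},\qquad Q=\sum_{t<k}\|\sqrt{\alpha_{t+1}}-\sqrt{\alpha_t}\|^2 .$$

*Then $G$ is positive definite, $\Gamma\le1/\nu$, and $k^3/\Gamma\le16\,SQ$.*

*Proof.* We have $g_t\ge\nu$, and the off-diagonal entries of $G$ are nonpositive. For every probability vector $\mu$,

$$\nu\le\Big\|\sum_t\mu_tw_t\Big\|^2-\varrho=\mu'G\mu\le\sum_t\mu_t^2g_t . \tag{6}$$

Taking $\mu_t=1/(\Gamma g_t)$ for $t<k$ and $\mu_k=0$ gives $\Gamma\le1/\nu$.

Now let $\mu\ne0$ be any real vector, and let $|\mu|$ be its entrywise absolute value. The signs of the entries of $G$, together with (6), give

$$\mu'G\mu\ge|\mu|'G|\mu|>0,\qquad \mu'G\mu+|\mu|'G|\mu|\le2\sum_tg_t\mu_t^2 .$$

Thus $0\prec G\preceq2\,\mathrm{diag}(g)$.

For $t<k$, let $n_t=\|w_t-w_{t+1}\|$ and $u_t=(w_t-w_{t+1})/n_t$. Note that $n_t^2\ge g_t+g_{t+1}$. Given $b\in\mathbb R^k$, write $\sum_tb_tu_t=\sum_t\mu_tw_t$, where $\mu_t=b_t/n_t-b_{t-1}/n_{t-1}$ and undefined terms are zero. As $\sum_t\mu_t=0$,

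$$\Big\|\sum_tb_tu_t\Big\|^2=\mu'G\mu\le4\sum_{t<k}b_t^2\,\frac{g_t+g_{t+1}}{n_t^2}\le4\|b\|^2 .$$

By duality, $\sum_t(z_i'u_t)^2\le4$ for every $i$. Therefore

$$\sum_{t<k}\sqrt{g_t}\le\sum_{t<k}n_t=\sum_i\sum_{t<k}\big(\alpha_i^{(t)}-\alpha_i^{(t+1)}\big)z_i'u_t\le2\sum_i\Big(\sum_{t<k}\big(\alpha_i^{(t)}-\alpha_i^{(t+1)}\big)^2\Big)^{1/2}.$$

Since $(p-q)^2\le4\max\{p,q\}(\sqrt p-\sqrt q)^2$, the Cauchy–Schwarz inequality bounds the right side by $4\sqrt{SQ}$. Finally, Hölder's inequality gives $k^3\le\Gamma\,(\sum_{t<k}\sqrt{g_t})^2$. $\square$

In either scheme, divide the iterations into consecutive groups of $k$. The $k+1$ distributions of a completed group satisfy the hypothesis of Lemma 1.[^1] Let $P$ be the increase of $L$ over the group, and put $J=1+\lfloor\log_2k\rfloor$.

**Lemma 2.** *In the sliding scheme, $P\ge\frac1{32}\min\{k^3/\Gamma,\,1/k\}$. In the blocked scheme, $P\ge\frac1{32}\min\{k^3/\Gamma,\,1/J^2\}$.*

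*Proof.* Number the distributions of the group from $0$ to $k$. By Lemma 1, it suffices to show that $Q\le P$, and that $S\le2$ whenever $P<1/(32k)$ or $P<1/(32J^2)$, respectively.

In the sliding scheme, $P=\sum_{t<k}\Delta(\alpha_{t+1},\alpha_t)$. By (1), $Q\le P$ and

$$S\le1+\tfrac12\sum_{t<k}\|\alpha_{t+1}-\alpha_t\|_1\le1+\sqrt{kP/2}.$$

In the blocked scheme, let $P_t=\Delta(\alpha_t,\alpha_0)$, so that $P_k=P$. For $s>t$, the point $\alpha_s$ lies in the convex set onto which $\alpha_0$ was projected to obtain $\alpha_t$. The Pythagorean inequality for entropy projections [Csiszár, 1975] and (1) give

$$\|\sqrt{\alpha_s}-\sqrt{\alpha_t}\|^2\le\Delta(\alpha_s,\alpha_t)\le P_s-P_t .$$

In particular, $Q\le P$. To bound $S$, we use the dyadic argument of Rademacher and Menshov. Each $\sqrt{\alpha_t}-\sqrt{\alpha_0}$ is a sum of increments over dyadic intervals, at most one for each of the $J$ possible lengths. For a fixed length, the squared norms of all increments sum to at most $P$. The entrywise maximum of their absolute values thus has norm at most $\sqrt P$. Hence $\sqrt S\le1+J\sqrt P$. $\square$

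**Proposition 2.** *Suppose that $k^4\nu\le1$ for the sliding scheme, or $k^3J^2\nu\le1$ for the blocked scheme. Then*

$$T<k+\frac{32\ln m}{k^2\nu}.$$

*Proof.* As $1/\Gamma\ge\nu$, Lemma 2 gives $P\ge k^3\nu/32$ for every completed group. By (5), $\lfloor T/k\rfloor\,k^3\nu/32\le\ln m$. $\square$

The factor $k^3$ per group parallels the fast convergence of conjugate gradients when few eigenvalues are large [Axelsson and Lindskog, 1986]. A Frobenius norm bound on the reweighted data also underlies [Karmarkar *et al.*, 2026].

### 3.3 Using an Ensemble as a Constraint

Lemma 1 bounds $\sum_t1/g_t$ within each group, where $g_t=\|w_t\|^2-\varrho$. One more constraint extends this bound to the whole run. In the block starting at $t_0>1$, we also store the ensemble

$$v=\frac{\sum_{s<t_0}w_s/g_s}{\sum_{s<t_0}1/g_s},$$

and treat it like any other stored hypothesis in Algorithm 1. Aggregation of this kind is due to Nemirovski, in subspace methods [Nemirovski and Yudin, 1983], and is also used in level methods [Ben-Tal and Nemirovski, 2005]. What Lemma 2 adds is the factor $1/\sqrt k$ below.

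**Proposition 3.** *For every $k\ge1$, the blocked scheme with this extra constraint satisfies*

$$T<k+12\sqrt{\frac{\ln m}{k\nu}}+64\,kJ^2\ln m .$$

*Proof.* The constraints satisfied by $\alpha_t$ imply $\sum_{s<t}(w_s'w_t-\varrho)/g_s\le0$. Hence (6) remains valid for the weights $\mu_t\propto1/g_t$, $t\le T$. This gives $\sum_{t\le T}1/g_t\le1/\nu$.

Let $B=\lfloor T/k\rfloor$, and assume $B\ge1$. At least half of the $B$ completed blocks have $\Gamma\le2/(B\nu)$. The feasible sets within a block are still nested, so (5) and Lemma 2 apply. Thus

$$\ln m\ge\frac B{64}\min\Big\{\frac{k^3B\nu}2,\frac1{J^2}\Big\}.$$

Solve for $B$ and use $T<k(B+1)$. $\square$

For separation, $k=1$ recovers the accelerated rate $\sqrt{\ln m}/\gamma$. Taking $k\approx\gamma^{-2/3}$ recovers the rate of [Karmarkar *et al.*, 2026] up to logarithms. Proposition 3 covers every memory size in between.

### 3.4 Cost per Iteration

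Each iteration needs one product with the kernel matrix, which gives the vector $(z_i'w_t)_i$. The stored hypotheses and the ensembles occupy $O(km)$ numbers. Steps 2 and 3 reduce to convex problems in $O(k)$ variables and need no further kernel evaluations. Our bounds count iterations and assume that these problems are solved exactly.

## 4 Worst-Case Examples

We now show that Propositions 1 and 2 are tight. It suffices to specify the vectors $z_i$, as they can be realized with the linear kernel and $x_i=y_iz_i$.

### 4.1 A Single Constraint

In the first example, the iterates oscillate between two large clusters, while the weight of the only support vector grows slowly from $1/m$.

**Proposition 4.** *Fix $\epsilon\in(0,1)$. For every sufficiently small $a>0$, and then every sufficiently large odd $m$, there are $m$ patterns in the unit disk with the following property. Started with $\epsilon_1=\epsilon$, the rule of Section 2.1 makes $T$ iterations without a rejection, all satisfying (3), where $\nu=\min_{t\le T}\nu_t=\Theta(a^2)$ and*

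$$T\ge(1-\epsilon)\,\frac{2\ln m}{3\nu}.$$

*Proof.* Put $\theta=1/(1+\epsilon)$ and $\xi=\sqrt{\epsilon/(2+\epsilon)}$, so that $\theta(1+\xi^2)=1-\xi^2$. Let $q_0=\sqrt{1-3\xi^2}$. Since $1+q_0\ge2-3\xi^2>2(1-\epsilon)$ and $1-q_0=3\xi^2/(1+q_0)$, we can fix $q\in(0,q_0)$ with

$$1-q<\frac{3\xi^2}{2(1-\epsilon)}. \tag{7}$$

Constants in $O(\cdot)$ depend only on $\epsilon$ and $q$.

Take one copy of $(qa,0)$ and $(m-1)/2$ copies of each of $(a,\sigma\pm h)$. Here $h=1-2a$, and $\sigma\in[0,a]$ will be chosen later. Then $\rho^*=q^2a^2$.

Suppose that the weights are proportional to $\exp(-z_i'F)$, with $F=(X,Y)$. Let $p$ be the weight of the single pattern, and write $w=(A,b)$. Then

$$A=a-(1-q)ap,\qquad b=(1-p)(\sigma-h\tanh hY),$$

$$\ln\frac p{1-p}=(1-q)aX+\sigma Y-\ln\cosh hY-\ln(m-1).$$

Define

$$u=\frac{|b|}A,\qquad \kappa=\frac{2(1-q)^2(1-\xi^2)}\xi,\qquad x=\frac{\xi-u}{\kappa a^2p}.$$

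Call an iterate *good* if $p\le a$ and $0\le x\le1/2$.

*One step from a good iterate.* At a good iterate, $A=a+O(a^2)$ and $|b|=\xi a+O(a^2)$. Hence $Y=O(a)$ and $b=\sigma-Y+O(a^2)$. Replace $F$ by $F+\eta w$, where $0\le\eta\le3$, and mark the new values by a subscript $+$. The log-odds of $p$ increase by

$$\eta(1-q)a^2+(\eta-\eta^2/2)b^2+O(a^3).$$

Also, $b_+=(1-\eta)b+O(a^2)$, and so

$$w_+'w-\theta\|w\|^2=(2-\eta)\xi^2a^2+O(a^3).$$

The left side is strictly decreasing in $\eta$. The projection therefore exists, depends continuously on $\sigma$ and $F$, and has $\eta=2+O(a)$. At this value, $b_+$ and $b$ have opposite signs, and

$$\frac{p_+}p=1+2(1-q)a^2+O(a^3),\qquad \frac{A_+}A=1-2(1-q)^2a^2p+O(a^3p). \tag{8}$$

The equation $w_+'w=\theta\|w\|^2$ now reads $u_+=[1-\theta(1+u^2)A/A_+]/u$. Expanding at $u=\xi$ and $A/A_+=1$ gives

$$u_+=\xi+(1+2\theta)(\xi-u)-\kappa a^2p+O(a^3p),$$

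and hence

$$x_+=1-(1+2\theta)x+O(a). \tag{9}$$

*Choice of $\sigma$.* Initially $F=0$ and $p=1/m$. Then $x_1$ is affine in $\sigma$, and maps a subinterval of $[0,a]$ onto $[0,1/2]$.

Suppose that $x_t$ maps an interval of values of $\sigma$ onto $[0,1/2]$, and that the first $t$ iterates are good throughout this interval. By (9), $x_{t+1}>1/2$ where $x_t=0$. As $\theta>1/2$, also $x_{t+1}<0$ where $x_t=1/2$. So $x_{t+1}$ maps a closed subinterval onto $[0,1/2]$.

By (8), for a suitable constant $C$ we have $p_{t+1}\le a$ for all $t$ up to

$$T=\Big\lfloor\frac{\ln(am)}{2(1-q)a^2+Ca^3}\Big\rfloor .$$

Thus some $\sigma$ makes the first $T+1$ iterates good.

*Verification.* Good iterates have $u\le\xi$. The angle between two of them is therefore at most $2\arctan\xi$, whose cosine is $\theta$. Hence

$$\theta\|w_t\|^2=w_{t+1}'w_t\ge\theta\|w_{t+1}\|\,\|w_t\|,$$

and each step is accepted. Moreover, $\nu_t=2\xi^2a^2+O(a^3)$ and $\bar\rho_t-2\nu_t=q_0^2a^2+O(a^3)>\rho^*$, which gives (3).

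Finally, let $m\to\infty$ and then $a\to0$. The ratio $T\nu/\ln m$ approaches $\xi^2/(1-q)$, which exceeds $2(1-\epsilon)/3$ by (7). $\square$

### 4.2 Several Constraints

The second example is a chain, like the standard hard instances of smooth optimization [Nesterov, 2004]. It has $k+1$ coordinates, one more than the scheme can store, and the hypotheses keep revisiting them. Related periodic behavior is classical for restarted methods on quadratics [Forsythe, 1968]. Here the directions repeat exactly, although the update is nonlinear.

**Proposition 5.** *Let $k\ge1$, $0<k^3\nu\le10^{-6}$ and $0\le\varrho\le1/3$. For every integer $N\ge\nu^{-2}$, there are $m=2kN$ patterns in the unit ball of $\mathbb R^{k+2}$, with $\rho^*\ge\varrho+\nu$, on which both schemes of Section 3.1 have*

$$T\ge10^{-4}\,\frac{\ln m}{k^2\nu}.$$

*Proof.* We construct patterns in $\mathbb R^{k+1}$, of squared norm at most $2/3$, for the level $\varrho=0$. Appending a common coordinate $\sqrt\varrho$ adds $\varrho$ to all edges, all margins and $\rho^*$. This leaves the run unchanged and gives the general case.

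*The patterns.* Let $n=k+1$ and $c=5\sqrt{n\nu}$, so that $kc\le0.01$. Put $\phi_j=-(k-j)c$. For $j=1,\dots,k$, *link $j$* consists of $2N$ patterns of the form

$$a\,e_j+\beta\,(e_{j+1}-e_j).$$

Half have $(a,\beta)=(c,\phi_j+\frac12)$, and half have $(a,\beta)=(c,\phi_j-\frac12)$. There is one exception: for a single pattern on link 1 with $\beta=\phi_1+\frac12$, we set $a=-c/4$. All squared norms are at most $2(0.51)^2<2/3$.

For $F\in\mathbb R^n$, write $\delta_j=F_j-F_{j+1}$. A pattern on link $j$ has $z'F=aF_j-\beta\delta_j$. At $F=(1-c,1,\dots,1)$, all these values are at least $c/5$. Hence $\rho^*\ge c^2/(25n)=\nu$.

*The hypothesis at $F$.* Let $\pi_i=\exp(-z_i'F)/(2N)$. Let $A_j$ and $B_j$ be the sums of $a\pi_i$ and of $\beta\pi_i$ over link $j$, with $A_n=B_n=B_0=0$. The hypothesis is a positive multiple of $W=\sum_i\pi_iz_i$, and

$$W_j=A_j-B_j+B_{j-1},\qquad \sum_jW_j=\sum_jA_j . \tag{10}$$

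Without the exceptional pattern, we would have

$$e^{cF_j}A_j=cM_j,\qquad e^{cF_j}B_j=M_j\Big(\phi_j+\tfrac12\tanh\tfrac{\delta_j}2\Big), \tag{11}$$

where $M_j=e^{\phi_j\delta_j}\cosh(\delta_j/2)$. Put $D=10kc\le0.1$. For $|\delta_j|\le D$, we have $0.99\le M_j\le1.01$.

We restrict $y=F_1$ to $[0,Y]$, where $Y=\ln N/(4c)$. The exceptional pattern then has $e^{5cy/4}\le\sqrt N$ times the weight of an ordinary copy. Moreover, $N^{-1/2}\le\nu\le c^2/50$. So, for $|\delta_1|\le D$, it changes each expression in (11) for $j=1$ by at most $c^2/100$. The change in $B_1$ is nonnegative, and is zero when $y=0$.

*A profile.* For $y\in[0,Y]$, we construct $\ell(y)\in\mathbb R^n$ with

$$\ell_1=y,\qquad c\le\ell_j-\ell_{j+1}\le D\quad(j\le k),$$

such that $W_1=\dots=W_k=0$ at $F=\ell(y)$.

Suppose that $F_1\ge\dots\ge F_j$ have been chosen. By (10), we must solve $B_j-A_j=B_{j-1}$ for $\delta_j$. Here $B_{j-1}=\sum_{r<j}A_r$, so that

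$$0\le e^{cF_j}B_{j-1}\le1.02\,kc .$$

The function $e^{cF_j}(B_j-A_j)$ is strictly increasing in $\delta_j$, because $\beta(\beta-a)>0$ for every pattern. By (11), it is negative at $\delta_j=c$ and exceeds $1.4\,kc$ at $\delta_j=D$. Thus there is a unique solution. It lies in $[c,D]$ and is continuous in $y$.

*States.* For $2\le s\le n$, *state $s$ with parameter $y$* is the vector $F_j=\ell_{\min\{j,s\}}(y)$. Then $W_j=0$ for $j<s$ by construction. Also $W_j=0$ for $j>s$, since $c-\phi_j+\phi_{j-1}=0$ and $\phi_k=0$.

*State 1 with parameter $y$* has $F_1=y$ and $F_2=\dots=F_n=y-\delta_1$. Again $W_j=0$ for $j\ge3$. We choose $\delta_1$ to make $W_2=0$, which means

$$e^{cy}B_1-\phi_1e^{c\delta_1}=0 .$$

Without the exceptional pattern, the left side vanishes at $\delta_1=0$ and has derivative at least $0.23$ on $[-c^2/8,0]$. With it, the left side is therefore nonnegative at $0$ and negative at $-c^2/8$. We take a root $\delta_1\in[-c^2/8,0]$. For $y=0$ we take $\delta_1=0$, which gives the initial point $F=0$.

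All the $A_j$, $j\le k$, are positive in every state. By (10), **the hypothesis in state $s$ is a positive multiple of $e_s$**.

*A cycle.* Start in state 1, with $F_2=\dots=F_n=x\ge0$ and $x+kD\le Y$. For each $s=2,\dots,n$, the intermediate value theorem gives $y_s\in[x+c,x+kD]$ with $\ell_s(y_s)=x$.

We claim that both schemes visit states $2,\dots,n$ with parameters $y_2,\dots,y_n$. The sliding scheme then moves directly to state 1 with parameter $y_n$. The blocked scheme reaches the same point through states $n-1,\dots,1$, all with parameter $y_n$.

Each claimed move goes from some $F$ in state $s$ to some $\tilde F$ in state $\tilde s$, and changes only the coordinates in a set $U$:

| Move | $U$ |
|---|---|
| $s\to s+1$ | $\{1,\dots,s\}$ |
| $s\to s-1$ (blocked) | $\{s,\dots,n\}$ |
| $n\to1$ (sliding) | $\{2,\dots,n\}$ |

By induction, the stored hypotheses are positive multiples of coordinate vectors. They include $e_j$ for every $j\in U$, and they exclude $e_{\tilde s}$. Thus the distribution at $\tilde F$ satisfies all stored constraints with equality. By the KKT conditions, it is the projection as soon as $\tilde F-F\ge0$. For the blocked scheme, we add these differences over the block.

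To check the sign, let $\mathcal H$ be the average of the Hessian $\sum_i\pi_iz_iz_i'$ of $\sum_i\pi_i$ over the segment from $F$ to $\tilde F$. It is positive definite, as the patterns span $\mathbb R^n$. Its off-diagonal entries are nonpositive, as $\beta(a-\beta)<0$. Its principal submatrix $\mathcal H_{UU}$ is therefore a Stieltjes matrix, and has a nonnegative inverse. Now

$$\mathcal H_{UU}(\tilde F-F)_U=\big(W(F)-W(\tilde F)\big)_U ,$$

and the right side is a positive multiple of $e_s$. So $\tilde F-F\ge0$, which proves the claim.

*No early stop.* A convex combination of stored hypotheses is a nonzero vector $v\ge0$ with a zero coordinate. Hence there is a link $j$ on which exactly one of $v_j$ and $v_{j+1}$ is zero. The values $z'v$ on this link take both signs, so Step 2 does not stop.

For Step 5, consider the exceptional pattern, which has $z'F=-cy/4-\beta\delta_1$ with $0<\beta\le1/2$. After every iteration, $y\ge c$ and $\delta_1\ge-c^2/8$. So $z'F<0$, and Step 5 does not stop.

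*Counting.* A cycle takes at least $k$ iterations and increases $y$ by at most $c^2/8+kD\le11k^2c$. As $c^2\le50k\nu$, the number of completed cycles is at least

$$\Big\lfloor\frac{Y}{11k^2c}\Big\rfloor\ge\Big\lfloor\frac{\ln N}{2200\,k^3\nu}\Big\rfloor\ge\frac{\ln N}{4400\,k^3\nu}.$$

The result follows from $\ln m\le2\ln N$. $\square$

## 5 Conclusion

Under the feasibility condition of Tsang and Kwok, their bound of $2\ln m/\nu^2$ iterations improves to $(2\ln m+3)/(3\nu)$, and the leading constant cannot be lowered. At a fixed level, storing $k$ partially trained SVMs divides the worst-case number of iterations by $\Theta(k^2)$, in the ranges shared by Propositions 2 and 5. An ensemble is also useful during training: as one more constraint, it gives an accelerated rate that improves by a further factor of $\sqrt k$, until $k$ nears $\nu^{-1/3}$.

Our lower bound covers sliding windows and restarted blocks, and not every rule for choosing which hypotheses to keep. We also leave open the rate of the sliding scheme for $k$ between $\nu^{-1/4}$ and $\nu^{-1/3}$, and whether Proposition 3 is tight for small and intermediate $k$.

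## References

[Axelsson and Lindskog, 1986] O. Axelsson and G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. *Numerische Mathematik*, 48, 1986.

[Ben-Tal and Nemirovski, 2005] A. Ben-Tal and A. Nemirovski. Non-Euclidean restricted memory level method for large-scale convex optimization. *Mathematical Programming*, 102, 2005.

[Collins *et al.*, 2008] M. Collins, A. Globerson, T. Koo, X. Carreras, and P.L. Bartlett. Exponentiated gradient algorithms for conditional random fields and max-margin Markov networks. *Journal of Machine Learning Research*, 9, 2008.

[Cristianini *et al.*, 1999] N. Cristianini, C. Campbell, and J. Shawe-Taylor. Multiplicative updatings for support vector machines. In *ESANN*, 1999.

[Csiszár, 1975] I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 3, 1975.

[Forsythe, 1968] G.E. Forsythe. On the asymptotic directions of the $s$-dimensional optimum gradient method. *Numerische Mathematik*, 11, 1968.

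[Freund, 1995] Y. Freund. Boosting a weak learning algorithm by majority. *Information and Computation*, 121, 1995.

[He *et al.*, 2025] C. He, W. Gao, B. Jiang, M. Udell, and S. Zhang. New results on the Polyak stepsize: Tight convergence analysis and universal function classes. Preprint, 2025.

[Ji and Telgarsky, 2021] Z. Ji and M. Telgarsky. Characterizing the implicit bias via a primal-dual analysis. In *ALT*, 2021.

[Karmarkar *et al.*, 2026] I. Karmarkar, L. O'Carroll, and A. Sidford. Solving matrix games with near-optimal matvec complexity. Preprint, 2026. See also Fast, parallel, query-efficient binary classification, arXiv:2607.04062.

[Kivinen and Warmuth, 1999] J. Kivinen and M.K. Warmuth. Boosting as entropy projection. In *COLT*, 1999.

[Kornowski and Shamir, 2024] G. Kornowski and O. Shamir. The oracle complexity of simplex-based matrix games: Linear separability and Nash equilibria. Preprint, 2024.

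[Kunstner *et al.*, 2026] F. Kunstner, R. D'Orazio, V.S. Portella, and A. Taylor. Mirror Polyak and a primal-dual lifting. arXiv:2608.17252, 2026.

[Nemirovski and Yudin, 1983] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[Nesterov, 2004] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[Rätsch and Warmuth, 2005] G. Rätsch and M.K. Warmuth. Efficient margin maximizing with boosting. *Journal of Machine Learning Research*, 6, 2005.

[Soheili and Peña, 2012] N. Soheili and J. Peña. A smooth perceptron algorithm. *SIAM Journal on Optimization*, 22, 2012.

[Tsang and Kwok, 2007] I.W. Tsang and J.T. Kwok. Ensembles of partially trained SVMs with multiplicative updates. In *IJCAI*, 2007.

[Warmuth *et al.*, 2006] M.K. Warmuth, J. Liao, and G. Rätsch. Totally corrective boosting algorithms that maximize the margin. In *ICML*, 2006.

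[^1]: Positive definiteness also makes the multipliers in Step 4 unique. The difference $\mu$ of two multiplier vectors is supported on active constraints, and $\sum_s\mu_s(z_i'w_s-\varrho)$ is constant in $i$. Averaging under $\alpha_{t+1}$ shows that the constant is zero. Averaging under each stored $\alpha_s$ then gives $G\mu=0$, where $G$ is formed from the stored hypotheses.
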